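# Which Cones Close the Duality Gap in Linear Vector Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the cones $K\ne\{0\}$ in $\mathbb R^p$ for which every linear vector optimization problem has the same efficient values as its set-valued Lagrange dual in the sense of Hamel, Heyde, Löhne, Tammer and Winkler. The cone need not be convex, closed or pointed. We also determine the least rank of multipliers that suffices for all problems. Unions of three closed convex pointed cones with a common ray always qualify, while unions of four may not. Examples are included.

**Keywords:** Linear vector optimization, Lagrange duality, nonconvex cones, Riesz interpolation

**Mathematics Subject Classification:** 90C29, 90C46, 90C05, 46A40

## 1. Introduction

In linear programming, every optimal solution is certified by a multiplier, and every optimal dual value is attained by the primal problem. When there are several criteria, optimality depends on a cone $K$ that expresses the preferences. It is then natural to ask for which cones these two facts survive.

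The classical duals of Isermann [8] and Jahn [10] require a nonzero right-hand side $b$. Hamel, Heyde, Löhne, Tammer and Winkler [5] removed this restriction by means of a set-valued dual objective. Their main result [5, Theorem 3.14] says that the primal and dual efficient values coincide when $K$ is closed, convex and pointed. Boţ, Grad and Wanka [3] reached the same conclusions, under the same hypotheses, for a dual with a vector-valued objective. Geometric duality [7] and Lagrange duality in set optimization [6] also work with convex cones.

Convex cones that are not closed have been treated by lexicographic methods; see Isermann [9], Martínez-Legaz [11], [12] and, for linearly ordered objective spaces, Bartl [1]. Nonconvex cones describe intransitive preferences, such as majority rule. For such preferences Rubinov and Gasimov [14] developed nonlinear scalar duals. We know of no earlier characterization of the cones for which matrix multipliers give a complete duality.

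In this note we keep the dual of [5] unchanged and give such a characterization in finite dimensions. The separating half-space used in [3] and [5] is replaced by an intersection of half-spaces with linearly independent normals. To show that this kind of separation is necessary, we build a cone with the Riesz interpolation property from successive multipliers and apply a theorem of Tikuisis [15]. This step is analogous to the converse of the vector-valued Hahn–Banach theorem due to Bonnice and Silverman [2] and To [16].

## 2. Basic notation and results

### 2.1. Basic notation

A *cone* is a nonempty set $K\subset\mathbb R^p$ with $\alpha K\subset K$ for all $\alpha\ge0$. We write $K_0=K\setminus\{0\}$. Thus $K$ is convex and pointed if and only if $K_0+K_0\subset K_0$. The efficient points of $M\subset\mathbb R^p$ form the set
$$\operatorname{Eff}[M;K]=\{y\in M:\ (y-K_0)\cap M=\emptyset\}.$$

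Polyhedral sets are always convex, and we use their standard properties [13, Section 19] without comment. The convex cone generated by $M$ is $\operatorname{cone}M$, and the recession cone of a convex set $M$ is $0^+M$. A convex cone $S$ has the lineality space $\operatorname{lin}S=S\cap-S$ and the dual cone $S^*=\{\gamma:\gamma^Ty\ge0\ \forall y\in S\}$. The unit vectors are $e_j$, their sum is $\mathbf 1$, and $I$ is the identity matrix.

### 2.2. Linear vector optimization

**Standing assumption.** $K\subset\mathbb R^p$ is a cone with $K\ne\{0\}$.

Given *data* $C\in\mathbb R^{p\times n}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the primal problem is to find
$$\operatorname{Eff}[C(\mathcal X);K],\qquad \mathcal X=\{x\in\mathbb R^n_+:Ax=b\}.\tag{P}$$
The words "for all data" refer to all $m,n\ge1$ and all $C,A,b$, with $p$ and $K$ fixed.

Our criteria involve $K$ alone. The word "free" below is borrowed from cutting plane theory [4].

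**Definition 2.1.** A convex cone $S$ is *free* if $S\cap-K_0=\emptyset$. An *$s$-orthant* is a cone
$$\Lambda=\{y\in\mathbb R^p:\ \gamma_i^Ty\ge0,\ i=1,\dots,s\}$$
with linearly independent $\gamma_1,\dots,\gamma_s$.

We denote by $\rho(K)$ the least $r$ such that every free polyhedral cone lies in a free $s$-orthant with $s\le r$. If there is no such $r$, we put $\rho(K)=\infty$.

We say that $K$ has *property* (E) if, for every free polyhedral cone $S$ and every $g\in\mathbb R^p$, there is $k\in K_0$ such that
$$S_{g,k}:=(I-kg^T)S+\mathbb R_+k$$
is free.

An $s$-orthant has interior points, and its lineality space has dimension $p-s$. Clearly $\rho(K)\in\{1,\dots,p,\infty\}$. For a convex set $M$ and $y\in M$,
$$y\in\operatorname{Eff}[M;K]\iff\operatorname{cone}(M-y)\text{ is free}.\tag{1}$$

We extend [5, Theorem 3.14] in three ways. First, strong duality holds for all data exactly when $\rho(K)<\infty$, and $\rho(K)$ is then the least sufficient rank of the multipliers. Secondly, converse duality holds for all data exactly when $K$ has property (E). Thirdly, the existence criterion of [5] holds for all data exactly when $K$ is convex and pointed. We do not address the partition of $\mathbb R^p$ in [5, Theorem 3.7].

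### 2.3. Separation lemmas

A convex cone $Q$ has *interpolation* if, whenever $c_j-a_i\in Q$ for $i,j=1,2$, there is $z$ with $z-a_i\in Q$ and $c_j-z\in Q$ for $i,j=1,2$. We shall use the following two published results.

- [15, Theorem 1.1 and Section 3] Let $Q$ be a pointed convex cone with interpolation in a finite dimensional real space $V=Q-Q$. Then $Q$ is the union of an increasing sequence of cones, each generated by a basis of $V$.
- [5, Lemma 2.2 (i)] Let $K$ be closed, convex and pointed, and let $S$ be a free polyhedral cone. Then some $\gamma\in S^*$ is positive on $K_0$.

**Lemma 2.2.** *Let $Q$ be a free convex cone with interpolation and with $Q-Q=\mathbb R^p$. Then each polyhedral cone $S\subset Q$ lies in an orthant $\Lambda\subset Q$ with $\operatorname{lin}\Lambda=\operatorname{lin}Q$.*

**Proof.** The image of $Q$ in $\mathbb R^p/\operatorname{lin}Q$ satisfies the hypotheses of the first result above. Some member of the resulting sequence contains the images of the finitely many generators of $S$. Let $\Lambda$ be its preimage. □

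The next lemma uses the familiar extension of an order to a total preorder; compare [11], [12].

**Lemma 2.3.** *Let $K$ be convex and pointed. Then $\rho(K)\le p$, and every nonempty polyhedral set $M$ with free recession cone has an efficient point.*

**Proof.** By Zorn's lemma, each free convex cone lies in a maximal one, say $Q$. Suppose that $z\notin Q\cup-Q$. By maximality there are $q_1,q_2\in Q$ and $\alpha,\beta>0$ with $q_1+\alpha z\in-K_0$ and $q_2-\beta z\in-K_0$. Then $\beta q_1+\alpha q_2\in Q\cap-K_0$, which is impossible.

So $Q$ induces a total preorder, and in particular it has interpolation. Lemma 2.2 gives $\rho(K)\le p$.

Now write $M=\operatorname{conv}\{y_1,\dots,y_l\}+0^+M$ and choose $Q\supset0^+M$. If $y_i$ is least among $y_1,\dots,y_l$ in the preorder of $Q$, then $M-y_i\subset Q$. Hence $y_i$ is efficient. □

**Lemma 2.4.** *Let $K$ be closed.*

(a) *$\rho(K)=1$ if and only if $K$ is convex and pointed.*

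(b) *$K$ has property* (E) *if and only if, for every free polyhedral cone $S$, there is $k\in K_0$ such that $S+\mathbb R_+k$ is free.*

**Proof.** (a) The "if" part is the second result quoted above. Conversely, let $\rho(K)=1$ and $z\notin K_0$. Since $-\mathbb R_+z$ is free, some $\gamma$ is positive on $K_0$ and satisfies $\gamma^Tz\le0$. Hence $z\notin K_0+K_0$.

(b) For "only if", take $g=0$. Conversely, let $S'=S+\mathbb R_+k$ be free and let $g\in\mathbb R^p$.

We claim that $(I-\varepsilon kg^T)S'$ is free for all small $\varepsilon>0$. Otherwise there are unit vectors $z_j\in S'$ and $\varepsilon_j\to0$ with $z_j-\varepsilon_j(g^Tz_j)k\in-K$. A cluster point of $(z_j)$ then lies in $S'\cap-K_0$, a contradiction.

If also $\varepsilon g^Tk<1$, then $(I-\varepsilon kg^T)S'=S_{g,\varepsilon k}$. □

## 3. Lagrange duality for arbitrary cones

### 3.1. Definitions and basic results

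Following [5], for $U\in\mathbb R^{m\times p}$ we put
$$L(x,U)=Cx+U^T(b-Ax),\qquad G(U)=\operatorname{Eff}[L(\mathbb R^n_+,U);K],\qquad S(U)=(C-U^TA)\mathbb R^n_+.$$
With $G(\mathcal U)=\bigcup_{U\in\mathcal U}G(U)$, the dual problem is to find
$$\operatorname{Eff}[G(\mathcal U);-K],\qquad\mathcal U=\{U:\ S(U)\text{ is free}\}.\tag{D}$$

For closed convex pointed $K$, Theorem 3.14 of [5] asserts the identity
$$\operatorname{Eff}[C(\mathcal X);K]=\operatorname{Eff}[G(\mathcal U);-K]=C(\mathcal X)\cap G(\mathcal U)\tag{2}$$
and two existence statements:

(i) If $\mathcal X\ne\emptyset$, then $\operatorname{Eff}[C(\mathcal X);K]\ne\emptyset\iff\mathcal U\ne\emptyset$.

(ii) If $\mathcal U\ne\emptyset$, then $\operatorname{Eff}[G(\mathcal U);-K]\ne\emptyset\iff\mathcal X\ne\emptyset$.

**Proposition 3.1.** *A point $y\in L(\mathbb R^n_+,U)$ belongs to $G(U)$ if and only if the cone*
$$\operatorname{cone}(L(\mathbb R^n_+,U)-y)=S(U)+\mathbb R(y-U^Tb)$$
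*is free. In particular, $G(U)\ne\emptyset$ if and only if $U\in\mathcal U$.*

**Proof.** Put $\zeta=y-U^Tb\in S(U)$. The set $L(\mathbb R^n_+,U)-y=S(U)-\zeta$ contains $-\zeta$ and $S(U)$, so it generates $S(U)+\mathbb R\zeta$. Now apply (1). If $U\in\mathcal U$, the point $y=U^Tb$ belongs to $G(U)$. □

The following lemma plays the role of [5, Lemma 3.8].

**Lemma 3.2.** *Let $S$ be a free convex cone with $L(\mathbb R^n_+,U)-y\subset S$. Suppose that some $\hat x\ge0$ satisfies $A\hat x\ne b$ and $L(\hat x,U)-y\in\operatorname{lin}S$. Then $y\in G(\mathcal U)$.*

**Proof.** Choose $a$ with $a^T(b-A\hat x)=1$, and put $\tilde U=U+a(y-L(\hat x,U))^T$. Then $L(\hat x,\tilde U)=y$, and $L(x,\tilde U)-L(x,U)\in\operatorname{lin}S$ for all $x$. Thus $L(\mathbb R^n_+,\tilde U)-y\subset S$, and so $y\in G(\tilde U)$. □

### 3.2. Weak duality

Weak duality uses no property of $K$.

**Theorem 3.3. Weak duality.** *We have $G(\mathcal U)\cap(C(\mathcal X)+K_0)=\emptyset$. Consequently, $C(\mathcal X)\cap G(\mathcal U)$ is contained in both $\operatorname{Eff}[C(\mathcal X);K]$ and $\operatorname{Eff}[G(\mathcal U);-K]$.*

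**Proof.** For every $U$ we have $C(\mathcal X)\subset L(\mathbb R^n_+,U)$. So $y\in G(U)$ implies $(y-K_0)\cap C(\mathcal X)=\emptyset$. The two inclusions follow from the definition of efficiency. □

Therefore (2) is equivalent to the conjunction of

- *strong duality*: $\operatorname{Eff}[C(\mathcal X);K]\subset G(\mathcal U)$, and
- *converse duality*: $\operatorname{Eff}[G(\mathcal U);-K]\subset C(\mathcal X)$.

### 3.3. Strong duality

Let $N=\{Cx:x\ge0,\ Ax=0\}$. Then $N\subset S(U)$ for every $U$, and $N=0^+C(\mathcal X)$ when $\mathcal X\ne\emptyset$.

**Theorem 3.4. Strong duality.** *For $1\le r\le p$ the following statements are equivalent.*

(a) *$\rho(K)\le r$.*

(b) *For all data and every $y\in\operatorname{Eff}[C(\mathcal X);K]$, there is $U$ of rank at most $r$ with $y\in G(U)$.*

(c) *For all data for which $N$ is free, $\mathcal U$ contains a matrix of rank at most $r$.*

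*In particular, strong duality holds for all data if and only if $\rho(K)<\infty$.*

**Proof.** (a)⇒(b): By (1), the polyhedral cone $\operatorname{cone}(C(\mathcal X)-y)$ is free. It therefore lies in a free orthant $\Lambda$ with independent normals $\gamma_1,\dots,\gamma_s$, where $s\le r$.

For each $i$, the minimum of $\gamma_i^TCx$ over $\mathcal X$ is $\gamma_i^Ty$. Scalar duality provides $v_i$ with $A^Tv_i\le C^T\gamma_i$ and $b^Tv_i=\gamma_i^Ty$. By independence, there is $U$ of rank at most $s$ with $U\gamma_i=v_i$ for all $i$. For $x\ge0$ we obtain
$$\gamma_i^T(L(x,U)-y)=(C^T\gamma_i-A^Tv_i)^Tx\ge0.$$
Thus $L(\mathbb R^n_+,U)-y\subset\Lambda$. Since $y\in C(\mathcal X)\subset L(\mathbb R^n_+,U)$, it follows that $y\in G(U)$.

(b)⇒(c): The set $\mathcal U$ does not depend on $b$. For $b=0$ we have $C(\mathcal X)=N$, and $0$ is efficient by (1). Apply (b) and Proposition 3.1.

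(c)⇒(a): Let $S=\{z:Fz\ge0\}$ be free, where $F\in\mathbb R^{m\times p}$. Take
$$C=(I,\,-I,\,0),\qquad A=(F,\,-F,\,-I),$$
so that $N=S$. By (c) there is $U$ of rank at most $r$ such that the polyhedral cone
$$S':=S(U)=(I-U^TF)\mathbb R^p+U^T\mathbb R^m_+$$
is free. The decomposition $z=(I-U^TF)z+U^TFz$ shows that
$$S\subset S',\qquad S'-S'=\mathbb R^p,\qquad\dim\operatorname{lin}S'\ge p-r.\tag{3}$$

Suppose that $c_j-a_i\in S$ for $i,j=1,2$. Let $v$ be the componentwise maximum of $Fa_1$ and $Fa_2$. Then $Fa_i\le v\le Fc_j$, and $z=U^Tv$ satisfies
$$\begin{aligned}z-a_i&=U^T(v-Fa_i)-(I-U^TF)a_i\in S',\\ c_j-z&=U^T(Fc_j-v)+(I-U^TF)c_j\in S'.\end{aligned}\tag{4}$$

Repeating the construction gives free polyhedral cones $S\subset S'\subset S''\subset\cdots$. Their union $Q$ is a free convex cone. Any four elements of $Q$ lie in one member of the chain, so (4) shows that $Q$ has interpolation. By (3), $Q-Q=\mathbb R^p$ and $\dim\operatorname{lin}Q\ge p-r$. Lemma 2.2 now yields a free $s$-orthant containing $S$, with $s=p-\dim\operatorname{lin}Q\le r$.

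For $r=p$ the rank restriction is void, which gives the last assertion. □

### 3.4. Converse duality

The delicate case in the next lemma is $b=0$. As in [5, Lemma 3.9], it is settled by finding a suitable unit vector.

**Lemma 3.5.** *Let $y\in G(\mathcal U)\setminus C(\mathcal X)$. There are a free polyhedral cone $S$ and $g\in\mathbb R^p$ such that $y+k\in G(\mathcal U)$ whenever $S_{g,k}$ is free. If $\mathcal X=\emptyset$, one can take $g=0$.*

**Proof.** Let $y\in G(U)$ and put $\Phi(x)=L(x,U)-y$. There is $\bar x\ge0$ with $\Phi(\bar x)=0$, and $A\bar x\ne b$ because $y\notin C(\mathcal X)$. By Proposition 3.1, the polyhedral cone $S=\operatorname{cone}\Phi(\mathbb R^n_+)$ is free, and $\Phi(0)\in W:=\operatorname{lin}S$.

The system $\Phi(x)=0$, $Ax=b$, $x\ge0$ has no solution. By Farkas' lemma there are $g$, $w$ and $c\ge0$ with
$$g^T\Phi(x)+w^T(b-Ax)=1+c^Tx\qquad\text{for all }x\in\mathbb R^n.\tag{5}$$
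If $\mathcal X=\emptyset$, then $b\ne0$ and we may take $g=0$.

We show that $g,w,c$ can be chosen so that some $\hat x\ge0$ satisfies
$$A\hat x\ne b,\qquad\Phi(\hat x)\in W,\qquad c^T\hat x=0.\tag{6}$$
If $b\ne0$, then $\hat x=0$ works without any change.

Let $b=0$. Since $S$ is polyhedral, some $\gamma$ vanishes on $W$ and is positive on $S\setminus W$. Then $\gamma^T\Phi(x)=d^Tx$ for some $d\ge0$. Put
$$J=\{j:d_j=0\}=\{j:\Phi(e_j)\in W\},\qquad h=A^TA\bar x.$$
As $d^T\bar x=0$, the support of $\bar x$ lies in $J$. As $h^T\bar x=\|A\bar x\|^2>0$, we have $h_j>0$ for some $j\in J$. Let
$$\tau=\min\{c_j/h_j:\ j\in J,\ h_j>0\}\ge0$$
be attained at $j=i$.

For large $\lambda$, the vector $c-\tau h+\lambda d$ is nonnegative, and its $i$th component is zero. Replace $(g,w,c)$ by
$$(g+\lambda\gamma,\ w+\tau A\bar x,\ c-\tau h+\lambda d).$$
This preserves (5). Moreover, $\hat x=e_i$ satisfies (6), since $i\in J$ and $h_i>0$ implies $Ae_i\ne0$.

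Now let $S_{g,k}$ be free, and put $\hat U=U+wk^T$. By (5), for every $x\ge0$,
$$L(x,\hat U)-(y+k)=(I-kg^T)\Phi(x)+(c^Tx)k\in S_{g,k}.$$
At $x=\hat x$ this vector lies in $(I-kg^T)W\subset\operatorname{lin}S_{g,k}$. Lemma 3.2 gives $y+k\in G(\mathcal U)$. □

**Theorem 3.6. Converse duality.** *Converse duality holds for all data if and only if $K$ has property* (E).

**Proof.** Assume (E). By Lemma 3.5, each $y\in G(\mathcal U)\setminus C(\mathcal X)$ admits $k\in K_0$ with $y+k\in G(\mathcal U)$. So $y$ is not efficient for (D).

For the converse, let $S=B\mathbb R^l_+$ be free and let $g\in\mathbb R^p$. Take
$$m=1,\qquad C=(B,\,0),\qquad A=(g^TB,\,-1),\qquad b=1.$$
Then $S(u^T)=S_{g,u}$ for all $u\in\mathbb R^p$. In particular $S(0)=S$, so $0\in G(0)$. On the other hand, $g^TCx\ge1$ on $\mathcal X$, so $0\notin C(\mathcal X)$.

By converse duality, $0$ is not efficient for (D). Hence there are $u$ and $k\in K_0\cap G(u^T)$. By Proposition 3.1, the cone $S_{g,u}+\mathbb R(k-u)$ is free. It contains $S_{g,k}$, because for $z\in S$ and $\lambda\ge0$,
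$$z+(\lambda-g^Tz)k=\big(z+(\lambda-g^Tz)u\big)+(\lambda-g^Tz)(k-u).$$
Thus $S_{g,k}$ is free. □

It remains to examine the existence statements. It is here that convexity is really needed.

**Proposition 3.7.** *Statement* (i) *holds for all data if and only if $K$ is convex and pointed. In that case* (ii) *also holds for all data.*

**Proof.** Let $K$ be convex and pointed. Strong duality holds by Lemma 2.3 and Theorem 3.4, so an efficient point of (P) forces $\mathcal U\ne\emptyset$.

If $\mathcal X$ and $\mathcal U$ are nonempty, then $0^+C(\mathcal X)=N$ is free. By Lemma 2.3, (P) has an efficient point. By strong and weak duality, this point is efficient for (D) as well.

If $\mathcal X=\emptyset$, we apply Lemma 3.5 with $g=0$. Since $K_0+K\subset K_0$, the cone $S_{0,k}=S+\mathbb R_+k$ is free for every $k\in K_0$. So (D) has no efficient point. This proves (i) and (ii).

Conversely, assume (i) for all data. Taking $b=0$ gives Theorem 3.4 (c) with $r=p$, so $\rho(K)\le p$. Suppose that $k_1,k_2\in K_0$ and $k_1+k_2\notin K_0$. Then $-\mathbb R_+(k_1+k_2)$ is free and lies in a free orthant $\Lambda$. Take
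$$C=(0,\,-k_1,\,-k_1-k_2),\qquad A=(1,1,0),\qquad b=1.$$
As $\Lambda$ has interior points, there is $u$ with $-u\in\Lambda$ and $-k_1-u\in\Lambda$. Then $S(u^T)\subset\Lambda$, so $\mathcal U\ne\emptyset$.

However, no $x\in\mathcal X$ gives an efficient point. If $x_1>0$, a small step along $(-1,1,0)^T$ stays feasible and changes $Cx$ by a positive multiple of $-k_1$. If $x_2>0$, a small step along $(1,-1,1)^T$ stays feasible and changes $Cx$ by a positive multiple of $-k_2$. This contradicts (i). Hence $K_0+K_0\subset K_0$. □

The main theorem collects these results.

**Theorem 3.8. Duality for arbitrary cones.** *Let $K\ne\{0\}$ be any cone in $\mathbb R^p$.*

(a) *The identity*
$$\operatorname{Eff}[C(\mathcal X);K]=\operatorname{Eff}[G(\mathcal U);-K]=C(\mathcal X)\cap G(\mathcal U)$$
*holds for all data if and only if $\rho(K)<\infty$ and $K$ has property* (E).

(b) *If $K$ is closed, this identity holds for all data if and only if every free polyhedral cone lies in a free orthant that meets $K_0$.*

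(c) *If $\rho(K)<\infty$, then $\rho(K)$ is the least $r$ such that, for all data, each efficient point of* (P) *lies in $G(U)$ for some $U$ of rank at most $r$. Moreover, $\mathcal U=\emptyset$ if and only if some $x\ge0$ satisfies $Ax=0$ and $Cx\in-K_0$.*

(d) *The identity and statements* (i) *and* (ii) *hold together for all data if and only if $K$ is convex and pointed and has property* (E).

**Proof.** Part (a) follows from Theorems 3.3, 3.4 and 3.6.

For (b), assume the identity and let $S$ be a free polyhedral cone. By (a), some $S+\mathbb R_+k$ with $k\in K_0$ is free, and it lies in a free orthant. The converse follows from (a) and Lemma 2.4 (b).

Part (c) follows from Theorem 3.4 and the inclusion $N\subset S(U)$. Part (d) follows from (a), Lemma 2.3 and Proposition 3.7. □

**Remark 3.9.** If $K$ is closed, convex and pointed, then $S+\mathbb R_+k$ is free for every free $S$ and every $k\in K_0$. So (E) holds by Lemma 2.4 (b), and (d) contains [5, Theorem 3.14]. By Lemma 2.4 (a), the cones treated in [3] and [5] are exactly the closed cones for which multipliers of rank at most one suffice.

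## 4. Examples

### 4.1. Unions of convex cones

**Proposition 4.1.** *Let $K=K^1\cup\dots\cup K^r$, where the $K^i$ are closed convex pointed cones with a common vector $k_0\ne0$. Then $K$ has property* (E). *A free polyhedral cone $S$ lies in a free $s$-orthant with $s\le r$, provided that $r\le3$ or $\dim\operatorname{lin}S\le p-r$. In particular, if $r\le3$, then* (2) *holds for all data.*

**Proof.** Since $K_0+\mathbb R_+k_0\subset K_0$, the cone $S+\mathbb R_+k_0$ is free whenever $S$ is. Lemma 2.4 (b) gives (E).

By [5, Lemma 2.2 (i)], there are $\gamma_i\in S^*$ with $\gamma_i$ positive on $K^i\setminus\{0\}$. The cone $\Lambda=\{y:\gamma_i^Ty\ge0,\ i=1,\dots,r\}$ is free and contains $S$.

Let $r\le3$, and remove redundant inequalities from $\Lambda$ one at a time. Since $\gamma_i^Tk_0>0$, a nontrivial linear relation among the remaining normals has coefficients of both signs. One sign occurs only once, so the corresponding inequality would be redundant. Hence the remaining normals are independent.

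If $\dim\operatorname{lin}S\le p-r$, then $\dim S^*\ge r$. The admissible choices of $\gamma_i$ form a nonempty relatively open subset of $S^*$, so they span the same space as $S^*$. We can therefore choose $\gamma_1,\dots,\gamma_r$ successively to be independent. □

The number three cannot be increased. In $\mathbb R^3$, put
$$k_0=(0,-1,0)^T,\qquad k_i=(i,i^2,1)^T,\qquad K^i=\operatorname{cone}\{k_0,k_i\}\quad(i=1,\dots,4),$$
and let $S=-\operatorname{cone}\{k_i+k_j:1\le i<j\le4\}$.

On $K$ we have $y_2y_3\le y_1^2$. On $-S\setminus\{0\}$ we have $y_2y_3>y_1^2$, by the Cauchy–Schwarz inequality. So $S$ is free.

Each $\gamma\in S^*$ satisfies $\gamma^T(k_i+k_j)\le0$, and hence is positive on at most one of $k_1,\dots,k_4$. A free orthant containing $S$ would need four independent normals in $\mathbb R^3$. Thus $\rho(K)=\infty$. For this cone, converse duality holds for all data but strong duality does not.

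### 4.2. Every rank occurs

For $1\le r<p$, consider the closed pointed cone
$$K=\{y\in\mathbb R^p_+:\ y_1y_2\cdots y_r=0\}.$$
An improvement for $K$ is a Pareto improvement that leaves at least one of the first $r$ criteria unchanged. The cone is a union of $r$ faces of $\mathbb R^p_+$, all containing $e_p$. We claim that $\rho(K)=r$, so that (2) holds for all data.

Let $S$ be a free polyhedral cone. If $S\cap-\mathbb R^p_+=\{0\}$, then $S$ lies in a free half-space. Otherwise $-z\in S$ for some $z\ge0$ with $z_1,\dots,z_r>0$. We show that $W=\operatorname{lin}S$ then has dimension at most $p-r$.

Suppose not. Then $W$ contains a vector $w\ne0$ supported in $\{1,\dots,r\}$. For any such $w$, some point $z+tw$ lies in $K\cap-S=\{0\}$. So $W\cap(\mathbb R^r\times\{0\})=\mathbb Rz$, and $W$ projects onto the last $p-r$ coordinates. Choose $w'\in W$ with these coordinates equal to $1$. For $t=\max_{i\le r}(-w'_i/z_i)$ we get $w'+tz\in W\cap K_0$, contradicting freeness.

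Proposition 4.1 now gives $\rho(K)\le r$. The same dimension bound applies to every free orthant containing the free ray $-\mathbb R_+\mathbf 1$, so $\rho(K)\ge r$.

The value $p$ occurs for $K=\{y:\max_iy_i\ge\|y\|/\sqrt p\}$. This is a union of $p$ closed convex pointed cones containing $\mathbf 1$. Since $K\cup-K=\mathbb R^p$, free cones contain no line. By Proposition 4.1, $\rho(K)=p$ and (2) holds for all data.

For a concrete problem, take the first family with $p=3$ and $r=2$, and let
$$C=-I,\qquad A=\begin{pmatrix}1&0&-1\\0&1&-1\end{pmatrix},\qquad b=0.$$
Every point of $C(\mathcal X)=-\mathbb R_+\mathbf 1$ is efficient. Every weight that is positive on $K_0$ gives an unbounded scalar problem, so the duals of [3] and [10] have no admissible element. In contrast, the rank two matrix $U^T=-(e_1,e_2)$ gives $L(x,U)=-x_3\mathbf 1$ and $G(U)=C(\mathcal X)$.

### 4.3. Majority rules

For $1\le q\le p$, let $K$ consist of $0$ and all vectors with at least $q$ positive components. A point is efficient if no alternative is strictly better in $q$ or more criteria. We show that *strong duality holds for all data if and only if $q=1$, or $q=p$, or $(p,q)=(3,2)$.*

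By separation from the open cones $\{y:y_i<0\ \forall i\in J\}$, a polyhedral cone $S$ is free exactly when, for each index set $J$ of size $q$, the cone $S^*$ contains a nonzero $\gamma_J\ge0$ supported in $J$. These vectors define a free cone containing $S$. For $q=1$ or $q=p$ it is clearly an orthant. For $(p,q)=(3,2)$ it is an orthant by the argument of Proposition 4.1, with $k_0=\mathbf 1$.

In the remaining cases, $p\ge4$ and $2\le q\le p-1$. Choose a linearly dependent family of vectors $\gamma_J\ge0$ with supports exactly $J$. If $q\le p-2$, dependence is automatic because $\binom pq>p$. If $q=p-1$, include the four vectors $\mathbf 1\pm(e_1-e_2)$ and $\mathbf 1\pm(e_3-e_4)$.

Let $S=\{y:\gamma_J^Ty\ge0\ \forall J\}$. The only elements of $S^*$ supported in $J$ are the nonnegative multiples of $\gamma_J$. So the $\gamma_J$ span distinct extreme rays of $S^*$, and a free orthant $\Lambda\supset S$ would satisfy $\Lambda^*=S^*$. This is impossible, since the extreme rays of $\Lambda^*$ are independent.

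For $q\ge2$, property (E) fails. Indeed, with $S=-\mathbb R_+e_1$ and $g=-e_1$, the cone $S_{g,k}$ contains $-e_1-k\in-K_0$ for every $k\in K_0$. The case $q=p\ge2$, which is weak efficiency, shows that (E) cannot be omitted from Theorem 3.8 (d). Together with Section 4.1, it also shows that the two conditions in Theorem 3.8 (a) are independent.

### 4.4. Hierarchical orders

Let $K'\subset\mathbb R^{p'}$ be any convex pointed cone, and let $K''\subset\mathbb R^{p''}$ be a nonzero closed convex pointed cone. Then
$$K=\big((K'\setminus\{0\})\times\mathbb R^{p''}\big)\cup\big(\{0\}\times K''\big)$$
is convex and pointed, and in general not closed. The lexicographic order of [9] is a special case.

To verify (E), take $k\in K_0$ with first block zero. If $S$ is a free polyhedral cone, so is $S'=S+\mathbb R_+k$. The map $I-\varepsilon kg^T$ preserves the first block. Hence $(I-\varepsilon kg^T)S'$ can meet $-K_0$ only inside the closed cone $-(\{0\}\times K'')$. The compactness argument of Lemma 2.4 (b) excludes this for small $\varepsilon>0$. By Theorem 3.8 (d), all assertions of [5, Theorem 3.14] hold for $K$.
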